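\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\adam}{\textsc{Adam}\xspace}
\newcommand{\adamnc}{\textsc{AdamNc}\xspace}
\newcommand{\amsgrad}{\textsc{AMSGrad}\xspace}
\newcommand{\rmsprop}{\textsc{RMSProp}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lr}[1]{\langle #1\rangle}
\renewcommand{\a}{\alpha}
\renewcommand{\b}{\beta}
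\DeclareMathOperator{\av}{av}
\allowdisplaybreaks

\title{The error floor of Adam, and how momentum lowers it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two gaps between the theory and the practice of Adam. Convex guarantees concern modified algorithms, and they get worse as the momentum parameter $\b_1$ grows. Practitioners run the unmodified algorithm with a large $\b_1$. We determine, up to absolute constants, the worst-case limiting error of unmodified Adam with decaying step sizes for nonsmooth stochastic convex optimization over a box. It is
\[
\min\big\{(1-\b_1)^{1/2},\,(1-\b_2)^{1/6}\big\}\quad\text{if }\b_1^2\le\b_2,
\qquad\text{and}\qquad 1\quad\text{if }\b_1^2>\b_2 .
\]
Thus momentum provably helps: the error for $\b_1=\b_2$ is the cube of the error for $\b_1=0$, and no other $\b_1$ gives a better order. The upper bound holds for the last iterate. The lower bound holds with exact gradients of one piecewise linear function.
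\end{abstract}

\section{Introduction}

\adam \citep{kingma} divides a moving average of the gradients by the square root of a moving average of their squares. The two averages have parameters $\b_1$ and $\b_2$, both kept constant in practice. The case $\b_1=0$ is \rmsprop.

\citet{reddi} showed that \adam can have linear regret. They proposed the variants \amsgrad and \adamnc, whose analysis needed $\b_1\to0$. \citet{ammc} removed this need and obtained the same order of regret with a constant $\b_1$, under the condition $\b_1^2<\b_2$ in the case of \amsgrad.

These results leave much of the practice unexplained. They do not cover \adam itself. Their bounds are also smallest at $\b_1=0$, so they show that momentum is allowed but give no reason to use it. In experiments momentum matters, and values as large as $\b_1=\b_2$ work very well \citep{orvieto}.

It is then natural to ask how close to the optimum \adam is guaranteed to get on a convex problem, and whether momentum brings it closer. Upper bounds alone cannot answer the second question. In this work we answer both, with bounds that match on the whole $(\b_1,\b_2)$ square.

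\textbf{Our contributions.}
We show that the worst-case limiting error of \adam, relative to the trivial bound, has the following order.
\begin{center}
\begin{tabular}{lll}
\toprule
Range of $\b_1$ & Limiting error & Effect of momentum\\
\midrule
$0\le\b_1\le 1-(1-\b_2)^{1/3}$ & $(1-\b_2)^{1/6}$ & none\\
$1-(1-\b_2)^{1/3}\le\b_1\le\sqrt{\b_2}$ & $(1-\b_1)^{1/2}$ & polynomial gain\\
$\sqrt{\b_2}<\b_1<1$ & $1$ & the guarantee is lost\\
\bottomrule
\end{tabular}
\end{center}
There are no logarithmic factors, and the constants do not depend on the stabilizer $\eps$. The upper bound needs only convexity and bounded stochastic subgradients. The lower bound uses no noise, so larger batches do not remove it. We also show that the box constraint is necessary: with the usual weighted projection onto a general polytope, the limiting error is of order $1$ for all $(\b_1,\b_2)$.

\subsection{Problem Setup}
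We apply Algorithm~\ref{alg:adam} to the problem $f_\star=\min_{x\in\cX}f(x)$, and denote a minimizer by $x_\star$.

\begin{assumption}\label{as:1}
~\\
$\triangleright$ $\cX\subset\R^d$ is a product of compact intervals, $D=\max_{x,y\in\cX}\|x-y\|_\infty>0$.\\
$\triangleright$ $f$ is convex, and the expectation of $g_t$ given the past belongs to $\partial f(x_t)$.\\
$\triangleright$ $\|g_t\|_\infty\le G$ almost surely, where $G\ge\eps$.
\end{assumption}

\begin{algorithm}[h]
\caption{\adam \citep{kingma}}\label{alg:adam}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $x_1\in\cX$, $\a_t=\a t^{-p}$, $\a>0$, $p\in(0,1)$, $\b_1\in[0,1)$, $\b_2\in(0,1)$, $\eps>0$, $m_0=v_0=0$
\FOR{$t=1,2,\ldots$}
\STATE $m_t=\b_1m_{t-1}+(1-\b_1)g_t$
\STATE $v_t=\b_2v_{t-1}+(1-\b_2)g_t^2$, \quad $h_t=\sqrt{v_t}+\eps\one$
\STATE $x_{t+1}=P^{h_t}_{\cX}(x_t-\a_tm_t/h_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

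The standard schedule is $p=1/2$. For fixed $\a,p,\eps$ we define the \emph{error floor}
\[
\cE(\b_1,\b_2)=\sup\ \limsup_{T\to\infty}\frac{\E f(x_T)-f_\star}{dGD},
\]
where the supremum is over all dimensions, problems and starting points that satisfy Assumption~\ref{as:1}. Convexity gives $f(x_t)-f_\star\le dGD$, so $\cE\le1$.

\subsection{Preliminaries}
Operations on vectors are coordinate-wise, and $\one$ is the vector of ones. The weighted projection $P^h_\cX(x)$ minimizes $\sum_ih_i(y_i-x_i)^2$ over $y\in\cX$. For a box it clips each coordinate. We write
\[
\tau=\frac1{1-\b_1},\qquad N=\frac1{1-\b_2},\qquad\rho=\frac{\b_1}{\sqrt{\b_2}},\qquad
\theta=\begin{cases}\min\{\tau^{-1/2},N^{-1/6}\}&\text{if }\rho\le1,\\ 1&\text{if }\rho>1.\end{cases}
\]
We will use two elementary implications, both from $\sqrt b\le1-(1-b)/2$:
\begin{equation}\label{eq:elem}
\rho\le1\ \Longrightarrow\ \tau\le2N,\qquad\qquad
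\tau\le N\ \Longrightarrow\ \rho\le\sqrt{\b_1}\le1-\frac1{2\tau}.
\end{equation}
The letters $c,C$ denote positive absolute constants that may change from line to line. For integers $s$ and $P\ge1$, $|s|_P$ is the distance from $s$ to $P\Z$.

\section{Related work}

\subsection{Convex world}
The counterexamples of \citet{reddi} cover $\b_1^2<\b_2$, and \citet{heilman} extended them to all $(\b_1,\b_2)$. These examples use changing or random linear losses in one dimension. They show that the floor is positive, but they do not determine its size. The positive results of \citet{reddi} and \citet{ammc} rely on the monotonicity of $h_t/\a_t$, which \adam lacks.

Failure with exact subgradients of a convex function is known for the sign method \citep{karimireddy} and for orthogonalized momentum; see \citet{lai} and the references there. For \adam, \citet{toint} gave a noiseless example with a constant step size and a nonconvex function.

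We borrow several tools. The identity that passes from $g_t$ to $m_t$ is Lemma~1 of \citet{ammc}. Comparing an iterate with recent iterates is a standard step in last-iterate analysis \citep{shamir,zamani}. Lyapunov functions with a kinetic energy term are classical for the heavy-ball method; see \citet{mai} for the nonsmooth constrained case. Building a convex function around a symmetric cycle of an algorithm is an idea that \citet{goujaud} used for the heavy-ball method.

\subsection{Nonconvex world}
For smooth functions, \adam reaches a neighborhood of the stationary points that shrinks as $\b_2\to1$ \citep{defossez,zhang}. \citet{guo} showed that $\b_1\to1$ also gives convergence, with constants that depend on the range of $h_t$. \citet{dereich} characterized when the limit is exact on quadratic problems. All of these arguments use smoothness.

Without smoothness, \citet{xiao} proved asymptotic convergence when both parameters tend to one. \citet{ahn} interpreted \adam as a discounted online learner of its own steps, and \citet{ahncut} derived optimal rates for a clipped version with randomly scaled steps. The closest result to ours is that of \citet{liu}, who removed the clipping. With randomly scaled steps, finite variance and $\b_1=\b_2=\b$, that paper bounds a stationarity measure by $\cO((1-\b)^{1/4})$ in the limit. The $(1-\b_1)^{1/2}$ part of our upper bound is close in spirit to this line of work. The settings differ: we assume convexity and bounded noise, and we bound the objective gap under the usual deterministic steps. To the best of our knowledge, neither the exponent $1/6$ nor a matching lower bound in any of the three regimes was known.

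\section{Main results}

\subsection{Dissection of the standard analysis}
A regret bound against a point $z$ contains the term
\begin{equation}\label{eq:bad}
\frac12\sum_{t}\sum_{i=1}^d\Big(\frac{h_{t,i}}{\a_t}-\frac{h_{t-1,i}}{\a_{t-1}}\Big)(x_{t,i}-z_i)^2 .
\end{equation}
For \amsgrad the coefficients are nonnegative, so one bounds the squares by $D^2$ and telescopes. For \adam, $h_{t,i}$ can rise and fall by a constant factor every $N$ steps. The same argument then bounds the average regret only by $dGD^2/(N\a_T)$, which diverges. No better regret analysis can help, since the worst-case average regret is of the trivial order for all $(\b_1,\b_2)$; see Section~\ref{sec:adv}.

We must therefore use that all subgradients come from the same function. For every lag $s\ge1$,
\begin{equation}\label{eq:lag}
\E\lr{g_t,x_t-x_{t-s}}\ge\E f(x_t)-\E f(x_{t-s}),
\end{equation}
and the right-hand side telescopes in $t$. Our upper bound uses \eqref{eq:lag} at lag $1$ and at lags up to $N^{1/3}$. Our lower bound builds a bad trajectory that respects convexity at all lags at once.

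\subsection{A key lemma}
Let $w_t=(x_t-x_{t+1})/\a_t$ be the step that is taken after projection. The next lemma concerns one coordinate, whose index we omit.

\begin{lemma}\label{lem:key}
Let Assumption~\ref{as:1} hold and $\rho\le1$. Put $e_t=m_tw_t$ and $\Phi_t=\frac\tau2e_t+G|w_t|$. Then $e_t\ge h_tw_t^2$, and for $t\ge2$,
\begin{align}
|w_t|&\le\rho|w_{t-1}|+(1-\b_1)\frac{|g_t|}{h_t},\label{eq:key1}\\
\frac{e_{t-1}}2-g_tw_{t-1}&\le\Phi_{t-1}-\Phi_t+\frac32(1-\b_1)G\,\frac{|g_t|}{h_t}.\label{eq:key2}
\end{align}
\end{lemma}

In contrast to \eqref{eq:bad}, inequality \eqref{eq:key2} pays nothing when $h_t$ increases. It only needs $h_t\ge\b_1h_{t-1}$, which follows from $\b_1^2\le\b_2$. After summing over coordinates, the term $-g_tw_{t-1}$ is controlled by \eqref{eq:lag} with $s=1$. The ratio $|g_t|/h_t$ is at most a constant on average. Hence the average of $e_t$ is $\cO((1-\b_1)G)$, a bound that improves with momentum.

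\subsection{Upper bound}

\begin{theorem}\label{th:upper}
Under Assumption~\ref{as:1}, if $\b_1^2\le\b_2$, then \adam satisfies
\[
\E f(x_T)-f_\star\le40\,dGD\,\min\big\{(1-\b_1)^{1/2},\,(1-\b_2)^{1/6}\big\}+\cO(\a_T).
\]
The constant in $\cO(\a_T)$ may depend on $d,G,D$ and the parameters of the algorithm.
\end{theorem}

\begin{proof}[Proof sketch]
On average, $f(x_t)-f_\star$ is at most $\lr{m_t,x_{t+1}-x_\star}\le D\sum_ih_{t,i}|w_{t,i}|$. Lemma~\ref{lem:key} and Young's inequality bound this by $CdGD\sqrt{1-\b_1}$.

For the other term, we run the regret analysis on a window of $\ell$ steps, against a point close to the first iterate of the window. In such a window $h_{t,i}$ grows by at most $CG\sqrt{\ell/N}$, and the squared displacement of a coordinate is at most $C\a_t^2\ell^2$ on average. So \eqref{eq:bad} costs $\a_tG\ell^2\sqrt{\ell/N}$ per coordinate. This is below the usual cost $\a_tG\ell$ as long as $\ell\le N^{1/3}$. We then get the accuracy $\ell^{-1/2}=N^{-1/6}$ of a subgradient method run for $\ell$ steps.
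\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. For all parameters $\a,p,\b_1,\b_2,\eps$ of Algorithm~\ref{alg:adam}, there are a cube $\cX$, a point $x_1$, and a maximum $f$ of finitely many affine functions, such that $f$ is differentiable at every iterate, Assumption~\ref{as:1} holds with $g_t=\nabla f(x_t)$, the iterates converge, and
\[
f(x_t)-f_\star\ge c\,\theta\,dGD\qquad\text{for all }t\ge1.
\]
The dimension depends only on $(\b_1,\b_2)$.
\end{theorem}

\begin{proof}[Proof sketch]
As in \citet{reddi}, a periodic scalar gradient sequence can have a positive mean without moving \adam downhill. We tune such a sequence so that its mean is of order $\theta$ and the iterates cycle. All of its time shifts are placed in separate coordinates. For these vectors to be subgradients of one convex function, the average of $g_t(x_t-x_{t-s})$ must be nonnegative at every lag $s\in\Z$. This can fail by about $\theta^2|s|$, for $|s|$ up to order $N$.

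We make up the deficit with further coordinates, whose gradients have mean zero. Sign patterns supply $\min\{|s|/\tau,1\}$, which covers $|s|\le\theta^{-2}$ if $\theta^2\le1/\tau$. A longer lag $\ell$ is covered by a coordinate that travels far under tiny gradients and is then stopped by large ones. It supplies about $\ell\sqrt{\ell/N}$. This is at least $\theta^2\ell$ for all $\ell\ge\theta^{-2}$ exactly when $\theta\le N^{-1/6}$. If $\rho>1$, isolated impulses cause exponentially large steps, and they can pay for a mean of constant order. A last construction steers \adam from $m_0=v_0=0$ into the cycle, which shrinks with the step size.
\end{proof}

The full proofs are in the appendix. Together the two theorems give the floor.

\begin{corollary}\label{cor}
For all $\b_1\in[0,1)$ and $\b_2\in(0,1)$ we have $c\,\theta\le\cE(\b_1,\b_2)\le40\,\theta$. In particular, up to absolute constants,
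\[
\cE(0,\b_2)\asymp(1-\b_2)^{1/6},\qquad
\cE(\b_2,\b_2)\asymp\inf_{\b_1}\cE(\b_1,\b_2)\asymp(1-\b_2)^{1/2}.
\]
\end{corollary}

To guarantee relative accuracy $\delta$, \rmsprop needs a second-moment memory $N$ of order $\delta^{-6}$, whereas \adam with $\b_1=\b_2$ needs only $\delta^{-2}$. The curve $\b_1^2=\b_2$, which appears as a technical condition in earlier analyses, is a true boundary for \adam. The floor has its best order on this curve and its worst order immediately beyond it.

\begin{remark}
The bias correction, in the form given in Section~2 of \citet{kingma}, multiplies $\a_t$ by $\sqrt{1-\b_2^t}/(1-\b_1^t)$. This factor tends to one exponentially fast, and the proofs are unaffected.
\end{remark}

\begin{remark}
Corollary~\ref{cor} describes orders of magnitude, and its constants are too loose to compare particular values such as $0.9$ and $0.95$. It concerns the limit under decaying step sizes. The hard problems have large $d$, $G/\eps$ and $D/\a$, and the floor may be smaller when these are restricted.
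\end{remark}

\section{Extensions}
The regret bounds of \citet{ammc} hold for any compact convex set and for adversarial losses. We now show that Theorem~\ref{th:upper} extends in neither direction.

\subsection{General constraint sets}
On a box, a coordinate with a tiny weight $h_{t,i}$ moves only under its own gradients. On other sets the weighted projection can move it a long way at almost no cost. This has the same effect as $\rho>1$.

\begin{theorem}\label{th:poly}
If $\cX$ is allowed to be any polytope, then Theorem~\ref{th:lower} holds with $\theta$ replaced by $1$, for all $(\b_1,\b_2)$.
\end{theorem}

\subsection{Adversarial losses}\label{sec:adv}
The next statement is a version of the results of \citet{reddi} and \citet{heilman} with a constant that is uniform in the parameters. It shows that worst-case regret cannot detect the effect of momentum found above.

\begin{proposition}\label{prop:adv}
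For all parameters of Algorithm~\ref{alg:adam}, there are linear losses on $[-1,1]$, with slopes bounded by some $G\ge\eps$, on which the average regret of \adam tends to a limit of at least $GD/6$.
\end{proposition}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
For every $z$ in the interval of the coordinate, the optimality condition of the projection gives
\begin{equation}\label{eq:proj}
(m_t-h_tw_t)(x_{t+1}-z)\le0 .
\end{equation}
With $z=x_t$ we get $e_t\ge h_tw_t^2$. At time $t-1$ and with $z=x_{t+1}$, we get $m_{t-1}w_t\le h_{t-1}w_{t-1}w_t$. Put $\tilde m_t=\b_1h_{t-1}w_{t-1}+(1-\b_1)g_t$. Then $h_tw_t^2\le e_t\le\tilde m_tw_t$, and hence
\[
|w_t|\le|\tilde m_t|/h_t,\qquad e_t\le\tilde m_t^2/h_t .
\]
Let $k_t=\b_1h_{t-1}/h_t$. Since $h_t\ge\sqrt{\b_2}\,h_{t-1}$, we have $0\le k_t\le\rho\le1$. The two inequalities give
\begin{align}
|w_t|&\le k_t|w_{t-1}|+(1-\b_1)|g_t|/h_t,\label{eq:k1}\\
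e_t&\le\b_1e_{t-1}+2(1-\b_1)k_tg_tw_{t-1}+(1-\b_1)^2g_t^2/h_t,\label{eq:k2}
\end{align}
where we used $\b_1k_th_{t-1}w_{t-1}^2\le\b_1e_{t-1}$. Inequality \eqref{eq:k1} implies \eqref{eq:key1}. Rearranging \eqref{eq:k2} and \eqref{eq:k1}, respectively, we obtain
\begin{align*}
-k_tg_tw_{t-1}&\le\frac\tau2(e_{t-1}-e_t)-\frac{e_{t-1}}2+\frac{1-\b_1}2\,G\,\frac{|g_t|}{h_t},\\
-(1-k_t)g_tw_{t-1}&\le G(1-k_t)|w_{t-1}|\le G\big(|w_{t-1}|-|w_t|\big)+(1-\b_1)G\,\frac{|g_t|}{h_t}.
\end{align*}
Their sum is \eqref{eq:key2}.
\end{proof}

\subsection{Proofs for the upper bound}

If $\b_2<1/2$, then $\tau\le4$ by \eqref{eq:elem}, so $\theta\ge1/2$ and Theorem~\ref{th:upper} is trivial. We assume $\b_2\ge1/2$ and $\rho\le1$.

In this subsection, $\cO(\cdot)$ hides deterministic constants that do not depend on time. Note that $|m_{t,i}|\le G$, $\eps\le h_{t,i}\le2G$, $|w_{t,i}|\le G/\eps$, and $\a_t-\a_{t+1}=o(\a_t^2)$.

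For real sequences we write $A_t\preceq B_t$ if there is a sequence $Z_t=\cO(\a_t)$ such that, for large $t$,
\[
A_t\le B_t+Z_t-Z_{t+1}+\cO(\a_t^2).
\]
We write $A_t\simeq B_t$ if this holds in both directions. The relation $\preceq$ is transitive, and it is preserved by sums and by nonnegative constant factors. It also allows shifts of time by a fixed $j$:
\begin{equation}\label{eq:shift}
Z_{t+j}\simeq Z_t\ \text{ if }Z_t=\cO(\a_t),\qquad\qquad\a_tY_{t+j}\simeq\a_tY_t\ \text{ if }Y_t=\cO(1).
\end{equation}
Put
\[
F_t=\E f(x_t)-f_\star,\qquad\Delta_t=F_{t+1}-F_t,\qquad E_t=\E\lr{m_t,w_t},\qquad W_t=\E\lr{m_{t-1},x_t-x_\star}.
\]
The sequences $F_t,E_t,W_t$ are bounded, and $\Delta_t=\cO(\a_t)$.

\begin{lemma}[Bound for $E_t$]\label{lem:energy}
For each coordinate $i$ we have $\a_t\E[g_{t,i}^2/h_{t,i}^2]\preceq2\a_t$. Moreover,
\begin{equation}\label{eq:energy}
\a_tE_t+2\Delta_t\preceq5dG\a_t/\tau .
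\end{equation}
\end{lemma}
\begin{proof}
In each coordinate, expanding the square gives $h_t^2\ge\b_2h_{t-1}^2+(1-\b_2)g_t^2$. As in \citet{defossez}, we use $1-r\le-\log r$ to get
\[
\frac{g_t^2}{h_t^2}\le N\Big(1-\frac{\b_2h_{t-1}^2}{h_t^2}\Big)\le N\log\frac1{\b_2}+2N(\log h_t-\log h_{t-1}).
\]
Since $N\log(1/\b_2)\le2$ and $\log h_t$ is bounded, the first claim follows from \eqref{eq:shift}. It implies $\a_t\E[|g_{t,i}|/h_{t,i}]\preceq\frac32\a_t$, because $|r|\le(1+r^2)/2$.

By convexity, $\Delta_{t-1}\le\E\lr{g_t,x_t-x_{t-1}}=-\a_{t-1}\E\lr{g_t,w_{t-1}}$. We sum \eqref{eq:key2} over coordinates, take expectations and multiply by $\a_{t-1}$. As $\Phi_t$ is bounded, \eqref{eq:shift} gives $\frac12\a_tE_t+\Delta_t\preceq\frac94dG\a_t/\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Since $g_t=\tau m_t-(\tau-1)m_{t-1}$, for any $z$ we have
\begin{equation}\label{eq:id}
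\lr{g_t,x_t-z}=\lr{m_t,x_{t+1}-z}+\tau\a_t\lr{m_t,w_t}
+(\tau-1)\big(\lr{m_t,x_{t+1}-z}-\lr{m_{t-1},x_t-z}\big).
\end{equation}
This is a rearrangement of \citet[Lemma~1]{ammc}, and it also holds in each coordinate. With $z=x_\star$, convexity and \eqref{eq:shift} give
\begin{equation}\label{eq:FW}
0\le\a_tF_t\preceq\a_tW_t .
\end{equation}
We will show that, for some constant $K>0$,
\begin{equation}\label{eq:goal}
K\Delta_t+\a_tF_t\preceq B\a_t,\qquad B=40\,\theta\,dGD .
\end{equation}
Let $\ell=\lfloor N^{1/3}\rfloor$, so that $\ell\ge N^{1/3}/2$.

$\bullet$ \emph{The case $\tau\ge\ell$.}

By \eqref{eq:proj}, Young's inequality, $h_{t,i}w_{t,i}^2\le m_{t,i}w_{t,i}$ and $h_{t,i}\le2G$,
\[
W_{t+1}\le D\,\E\sum_{i=1}^dh_{t,i}|w_{t,i}|\le\frac{D\sqrt\tau}2E_t+\frac{dGD}{\sqrt\tau}.
\]
With \eqref{eq:energy} and \eqref{eq:FW}, this yields $D\sqrt\tau\,\Delta_t+\a_tF_t\preceq4dGD\a_t/\sqrt\tau$. Here $\tau^{-1/2}\le\sqrt2\,\theta$, so \eqref{eq:goal} holds.

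$\bullet$ \emph{The case $\tau<\ell$.}

Now $\ell\ge2$ and $\theta=N^{-1/6}$. By \eqref{eq:elem}, $1-\b_1\le2(1-\rho)$. So \eqref{eq:key1} and Jensen's inequality give $w_t^2\le\rho w_{t-1}^2+4(1-\rho)g_t^2/h_t^2$ in each coordinate. By Lemma~\ref{lem:energy},
\begin{equation}\label{eq:w2}
\a_t\E w_{t,i}^2\preceq8\a_t .
\end{equation}
Let $s$ be so large that $\kappa_s=\a_s\sqrt\ell/D\le1$. Put $r=s+\ell-1$ and
\[
z_s=(1-\kappa_s)x_s+\kappa_sx_\star\in\cX,\qquad y_t=(x_t-z_s)/\a_s\quad(s\le t\le r+1).
\]
We work in one coordinate, and sums without limits run over $s\le t\le r$. We have $|y_s|\le\sqrt\ell$ and $y_t-y_{t+1}=w_t+\cO(\a_s)$. Therefore
\begin{equation}\label{eq:y2}
\max_{s\le t\le r+1}y_t^2\le2\ell+2\ell\sum w_t^2+\cO(\a_s).
\end{equation}

Next we bound the growth of $h_t$. The sequence $\tilde v_t=\b_2^{s-t}v_t$ is nondecreasing, and for $t>s$ we have $h_t-h_{t-1}\le\sqrt{v_t}-\sqrt{\b_2v_{t-1}}\le\sqrt{\tilde v_t}-\sqrt{\tilde v_{t-1}}$. Since $\ell/N\le\ell^{-2}\le1/4$,
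\begin{equation}\label{eq:growth}
\sum_{t=s+1}^r(h_t-h_{t-1})_+\le\sqrt{\tilde v_r-\tilde v_s}\le G\sqrt{\b_2^{-\ell}-1}\le G\sqrt{\frac{2\ell}N}\le\frac{2G}\ell .
\end{equation}

By \eqref{eq:proj}, $m_ty_{t+1}\le h_tw_ty_{t+1}\le\frac12h_t(y_t^2-y_{t+1}^2)+\cO(\a_s)$. We sum this and use \eqref{eq:y2}, \eqref{eq:growth} and $\frac12h_sy_s^2\le G\ell$:
\[
\sum m_ty_{t+1}\le G\Big(\ell+2+2\sum w_t^2\Big)-\frac12h_ry_{r+1}^2+\cO(\a_s).
\]
By \eqref{eq:proj} and Young's inequality, $(\tau-1)m_ry_{r+1}\le\frac12h_ry_{r+1}^2+\frac12\tau^2e_r$. So summing \eqref{eq:id} with $z=z_s$ and dividing by $\a_s$ gives
\begin{equation}\label{eq:window}
\sum g_ty_t\le\tau\sum e_t+\frac{\tau^2}2e_r+G\Big(\ell+2+2\sum w_t^2\Big)-(\tau-1)m_{s-1}y_s+\cO(\a_s).
\end{equation}

We now multiply \eqref{eq:window} by $\a_s$, sum over coordinates, take expectations, and view both sides as sequences in $s$. The point $z_s$ is known before $g_s$ is drawn. By convexity, the left-hand side is at least
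\[
\sum\big(F_t-(1-\kappa_s)F_s\big)\simeq\frac{\ell(\ell-1)}2\Delta_s+\frac{\ell^{3/2}}D\a_sF_s .
\]
On the right-hand side, the first two terms are $\preceq\frac32\tau\ell\a_sE_s\preceq\frac{15}2\ell dG\a_s-3\tau\ell\Delta_s$, by $\tau\le\ell$ and \eqref{eq:energy}. The third is $\preceq18\ell dG\a_s$, by \eqref{eq:w2}. The fourth equals $-(\tau-1)\kappa_sW_s$, which is $\preceq0$ by \eqref{eq:FW}. After multiplying by $D\ell^{-3/2}$, we obtain $K\Delta_s+\a_sF_s\preceq26\,dGD\a_s/\sqrt\ell$ with $K>0$. As $26/\sqrt\ell\le26\sqrt2\,\theta\le40\theta$, this proves \eqref{eq:goal}.

$\bullet$ \emph{The last iterate.}

Let $Z_t$ be the sequence implicit in \eqref{eq:goal}, and put $\Psi_t=F_t-B+Z_t/K$. For some $K'>0$ and all $t\ge t_0$,
\[
\Psi_{t+1}\le(1-\a_t/K)\Psi_t+K'\a_t^2,\qquad\a_t\le K,\qquad\a_t-\a_{t+1}\le\a_t^2/(2K).
\]
Choose $A\ge2KK'$ with $\Psi_{t_0}\le A\a_{t_0}$. If $\Psi_t\le A\a_t$, then $\Psi_{t+1}\le A(\a_t-\a_t^2/(2K))\le A\a_{t+1}$. By induction, $F_T\le B+\cO(\a_T)$.
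\end{proof}

\subsection{From periodic gradients to a convex function}\label{sec:real}

A \emph{signal} is a periodic sequence $(g_t)_{t\in\Z}$ in $[-1,1]$ that is not identically zero. We write $\av$ for the average over $t$ in one period. For $\eps'\ge0$, the \emph{steady state} of a signal is
\[
m_t=(1-\b_1)\sum_{j\ge0}\b_1^jg_{t-j},\qquad v_t=(1-\b_2)\sum_{j\ge0}\b_2^jg_{t-j}^2>0,\qquad u_t=\frac{m_t}{\sqrt{v_t}+\eps'} .
\]
Both in the steady state and from a zero start, the recursions give
\begin{equation}\label{eq:urec}
|u_t|\le\rho|u_{t-1}|+\sqrt N .
\end{equation}
The signal is \emph{$\eps'$-closed} if $\av u_t=0$. In that case let $\xi_t$ be the periodic sequence with $\xi_{t+1}=\xi_t-u_t$ and $\av\xi_t=0$, and define the \emph{profile}
\[
\Pi(s)=\av\big[g_t(\xi_t-\xi_{t-s})\big],\qquad s\in\Z .
\]
It is periodic in $s$. Unless we say otherwise, steady states and profiles are taken with $\eps'=0$. We use two kinds of signals.

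\begin{itemize}
\item A signal is \emph{balanced} if $\av g_t=0$ and it is $\eps'$-closed for every $\eps'\ge0$. This holds if $g_{t+H}=-g_t$ for some $H$ and all $t$. It also holds if $|g_t|\equiv1$ and $\av g_t=0$.
\item A \emph{carrier} is a signal with $\av g_t>0$ that is a limit of $\eps_k$-closed signals of the same period, for some positive $\eps_k\to0$. By continuity it is $0$-closed.
\end{itemize}

Suppose that a family of signals with positive means depends continuously on a parameter in a compact interval, and that $\av u_t$ has opposite signs at the two endpoints. Then the family contains a carrier. Indeed, the signs persist for small $\eps'>0$, so each such $\eps'$ has an $\eps'$-closed member, and a subsequence of these converges.

A \emph{trap} consists of a carrier $g^0$, finitely many balanced signals $g^j$ with weights $\omega_j>0$, and a common period $P$, such that the profiles satisfy
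\begin{equation}\label{eq:trap}
\Pi_0(s)+\sum_{j\ge1}\omega_j\Pi_j(s)>0\qquad\text{for all }s\notin P\Z .
\end{equation}
Its \emph{value} is $V=(\av g_t^0)/(1+\sum_j\omega_j)$.

\begin{lemma}[Realization of a trap]\label{lem:real}
If there is a trap of value $V$, then the conclusion of Theorem~\ref{th:lower} holds with $c\theta$ replaced by $V/48$.
\end{lemma}
\begin{proof}
Condition \eqref{eq:trap} consists of finitely many strict inequalities. So we may make the weights rational, with a small change in $V$, and then make all weights equal by repeating signals. We replace the carrier by its $\eps'$-closed approximation, where $\eps'\le1$ is one of the numbers $\eps_k$, and take all steady states with this $\eps'$.

Let $\Gamma_t,U_t,X_t\in\R^n$ list the numbers $g^j_{t+i}$, $u^j_{t+i}$, $\xi^j_{t+i}$, respectively, over all signals $j$ and all shifts $0\le i<P$. Write $[x,y]=\lr{x,y}/n$. Then $[\Gamma_t-\Gamma_s,X_t]$ is the mean of the profiles at $s-t$. Hence there is $\eta>0$ such that, for all small $\eps'$,
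\[
[\Gamma_t-\Gamma_s,X_t]\ge\eta\quad\text{if }s-t\notin P\Z .
\]
The numbers $[\Gamma_t,X_t]$ and $V'=[\Gamma_t,\one]$ do not depend on $t$, and we may assume $V'\in[V/2,1]$.

We will choose $\delta,T_0,T_1,\eps',R$ in this order. Here $\delta,\eps'$ are small, and $T_0<T_1$ and $R$ are large. The letter $K$ denotes constants that depend on none of them.

$\bullet$ \emph{The trajectory in the main coordinates.}

Put $\lambda_t=\min\{1,(t/T_1)^\delta\}$. Run the moment recursions from zero on the gradients $\lambda_t\Gamma_t$, and let $u_t=m_t/(\sqrt{v_t}+\eps'\one)$. For $j\le t/2$ we have $0\le1-\lambda_{t-j}/\lambda_t\le2\delta j/t$. So $m_t/\lambda_t$ and $v_t/\lambda_t^2$ differ from their steady states by at most $K\delta/t+K\max\{\b_1,\b_2\}^{t/2}$. The steady state of $v_t$ is bounded away from zero. If $\eps'\le\delta\lambda_1/T_1$, we also have $0\le\eps'/\lambda_t-\eps'\le\delta/t$ for all $t$. It follows that
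\[
\|u_t-U_t\|_\infty\le K\delta/t\qquad\text{for }t\ge T_0,
\]
once $T_0$ is large in terms of $\delta$.

Define $x_t=\sum_{s\ge t}\a_su_s$, so that $x_{t+1}=x_t-\a_tu_t$. Since $U_s=X_s-X_{s+1}$,
\[
\sum_{s\ge t}\a_sU_s=\a_tX_t+\sum_{s>t}(\a_s-\a_{s-1})X_s .
\]
The last sum has norm at most $K\a_t/t$, because $X_s$ has bounded partial sums and $\a_{s-1}-\a_s$ decreases to zero. Also $\sum_{s\ge t}\a_s/s\le K\a_t$. So $x_t$ is well defined, and taking $T_0\ge1/\delta$ we get
\[
\|x_t-\a_tX_t\|_\infty\le K\delta\a_t\qquad\text{for }t\ge T_0 .
\]
Put $z_t=[\Gamma_t,x_t]$ for $t\ge T_0$, and $z_t=z_{T_0}$ for $t<T_0$. For small $\delta$ we conclude that
\begin{gather}
[\Gamma_s,x_t]<z_t\qquad\text{if }t\ge T_0\text{ and }s-t\notin P\Z,\label{eq:cell}\\
|z_{t+1}-z_t|\le\a_t/(8\tau)\qquad\text{for all }t.\label{eq:zslow}
\end{gather}
We now fix $\delta$ and $T_0$. By \eqref{eq:urec} for the first $T_0$ steps, there is $K_0$, independent of $T_1,\eps',R$, with
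\begin{equation}\label{eq:K0}
\|x_t\|_\infty\le K_0,\qquad|[\Gamma_s,x_t]-z_t|\le K_0\qquad\text{for all }s,t\ge1 .
\end{equation}

$\bullet$ \emph{A coordinate that keeps time.}

Put $a_t=3-t/T_0$ for $t<T_0$, and $a_t=2-\lambda_t$ for $t\ge T_0$. Let $y_t$ be the scalar \adam iterates on $[-R,R]$ with $y_1=0$, gradients $a_t$ and stabilizer $\eps'$. Since $1\le a_t\le3$,
\begin{equation}\label{eq:yfast}
y_t-y_{t+1}\ge\a_t/(4\tau)\qquad\text{as long as }y_{t+1}>-R .
\end{equation}
Thus $y_t$ reaches $-R$ and stays there. We take $R$ so large that $y_{T_1}>-R$. For $1\le s<T_1$ put $b_s=a_s-a_{s+1}$. If $s<T_0$, then $b_s\ge1/T_0$. We take $T_1$ so large that $\lambda_{T_0}\le1/T_0$. Then $0<\lambda_{s+1}-\lambda_s\le b_s$ for all $s<T_1$. Define
\[
q_s(t)=\lambda_sz_t+a_sy_t+c_s,\qquad d_s(t)=q_{s+1}(t)-q_s(t).
\]
The constants $c_s$ are determined by $c_1=0$, by $d_s(s)+d_s(s+1)=0$ for $s<T_1$, and by $c_s=c_{T_1}$ for $s>T_1$. They do not depend on $R$.

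Let $s<T_1$. By \eqref{eq:zslow} and \eqref{eq:yfast}, $d_s(t+1)-d_s(t)\ge b_s(y_t-y_{t+1})/2$ as long as $y_{t+1}>-R$. Therefore
\begin{equation}\label{eq:ds}
d_s(t)\le-\tfrac14b_s(y_t-y_{s+1})<0\quad\text{for }t\le s,\qquad\qquad d_s(t)>0\quad\text{for }t>s .
\end{equation}
For times with $y_t=-R$, the second inequality holds because $z_t$ is bounded and $R$ is large. Hence $q_s(t)\le q_t(t)$, with equality only if $s=t$ or $s,t\ge T_1$.

$\bullet$ \emph{The function.}

For $(x,y)\in\R^n\times\R^n$ and $s\ge1$, put
\[
A_s(x,y)=\lambda_s[\Gamma_s,x]+a_s[\one,y]+c_s .
\]
Only finitely many of these affine functions are distinct. We claim that at the point $(x_t,y_t\one)$, the function $A_t$ is strictly larger than every $A_s\ne A_t$.

Let $t\ge T_0$. At this point $A_t=q_t(t)$, and \eqref{eq:cell} gives $A_s\le q_s(t)\le q_t(t)$. Equality throughout forces $s=t$, or $s,t\ge T_1$ and $s-t\in P\Z$. In both cases $A_s$ and $A_t$ are the same function.

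Let $t<T_0$. By \eqref{eq:yfast} and \eqref{eq:ds}, there is $\mu>0$, independent of $T_1,\eps',R$, with $d_r(r+1)=-d_r(r)\ge\mu$ for all $r<T_0$. By \eqref{eq:yfast}, there is also $T'>T_0$, independent of $T_1,\eps',R$, with $y_{T_0}-y_{T'}\ge4K_0$; we take $T_1>T'$. Then \eqref{eq:ds} gives $-d_r(t)\ge K_0(\lambda_{r+1}-\lambda_r)$ for $r\ge T'$. Consequently,
\[
q_t(t)-q_s(t)\ge\mu+K_0(\lambda_s-\lambda_{T'})\qquad\text{for all }s\ne t .
\]
By \eqref{eq:K0}, $|A_s(x_t,y_t\one)-q_s(t)|\le K_0\lambda_s$ for every $s$. So $A_t-A_s\ge\mu-2K_0\lambda_{T'}$ at our point. This is positive when $T_1$ is large, which proves the claim.

Let $S=\eps/\eps'$, $f=nS\max_sA_s$ and $\cX=[-R,R]^{2n}$, with $R>K_0$. By the claim,
\[
\nabla f(x_t,y_t\one)=S(\lambda_t\Gamma_t,a_t\one).
\]
Multiplying the gradients and the stabilizer by $S$ does not change the steps. By induction, \adam with stabilizer $\eps$ started at $(x_1,0)$ produces exactly the points $(x_t,y_t\one)$. They converge to $(0,-R\one)$. Assumption~\ref{as:1} holds with $d=2n$, $G=3S$ and $D=2R$.

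At every iterate, $A_{T_1}\ge-R-K_0+c_{T_1}$. On the other hand, $a_s\ge2-\lambda_s$ and $V'\le1$ imply
\[
A_s(-R\one,-R\one)=-R(\lambda_sV'+a_s)+c_s\le-(1+V')R+c_s\qquad\text{for all }s.
\]
For large $R$, every iterate therefore has a gap of at least $nSV'R/2=V'dGD/24\ge VdGD/48$.
\end{proof}

\subsection{The signals}

From now on, constants hidden in $\cO(\cdot)$ are absolute. We construct two carriers and two families of balanced signals.

\begin{lemma}[Carrier with constant mean]\label{lem:square}
Let $U=2(1+\rho)\sqrt N$. For every integer $Q\ge CU(N+\tau)$ there is a carrier of period $Q$ with $\av g_t\ge1/6$, such that $|\Pi(s)|\le QU$ for all $s$, and $\Pi(-k)\ge0$ for $0\le k\le Q/20$.
\end{lemma}
\begin{proof}
For real $r\in[0.45Q,0.55Q]$ and $1\le t\le Q$, let
\[
g_t=-\tfrac12+\tfrac32\min\{1,(r-t+1)_+\}.
\]
So $g_t=1$ for $t\le\lfloor r\rfloor$, then there is one intermediate value, and then $g_t=-1/2$. The mean is $\frac{3r}{2Q}-\frac12>\frac16$. Let $\sigma_t=1$ for $t\le\lfloor r\rfloor$ and $\sigma_t=-1$ in the rest of the period.

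If $|g_t|\ge1/2$, then $v_t\ge1/(4N)$ and $|u_t|\le2\sqrt N$. With \eqref{eq:urec} at the intermediate index, we get $|u_t|\le U$ for all $t$. Moreover, $|u_t-\sigma_t|\le1/100$ for all but $\cO(N+\tau)$ indices in a period, since the moments converge geometrically on each constant stretch. So $\av|u_t-\sigma_t|\le1/50$ for our $Q$. Hence $\av u_t$ is negative at $r=0.45Q$ and positive at $r=0.55Q$, and the family contains a carrier. It satisfies $|\Pi|\le QU$.

For $0\le j\le Q/20$, we have $g_t\sigma_{t+j}\ge1/2$ for all but $2j+1$ indices in a period. Thus $\av[g_tu_{t+j}]\ge\frac12-\frac{3(2j+1)}{2Q}-\frac1{50}>0$. Finally, $\Pi(-k)=\sum_{j=0}^{k-1}\av[g_tu_{t+j}]$.
\end{proof}

\begin{lemma}[Carrier with mean of order $\theta$]\label{lem:fine}
There are absolute constants $N_0,C_0$ such that the following holds. If $\rho\le1$, $N\ge N_0$ and $H\ge C_0N$ is even, then there is a carrier of period $2H$ with $\av g_t\ge\theta/8$ and
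\[
|\Pi(s)|\le C\theta^2|s|_{2H}+C\min\{|s|_{2H}/\tau,1\}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:elem}, $\tau\le2N$ and $(2N)^{-1/2}\le\theta\le N^{-1/6}$. So both $\theta$ and $1/(\theta N)$ are small when $N_0$ is large. For $r\in[0,3/4]$, let
\[
g_t=a_t(-1)^t+b_t,\qquad(a_t,b_t)=\begin{cases}(\frac12,\ \theta),&1\le t\le H,\\(\frac14,\ -r\theta),&H<t\le2H.\end{cases}
\]
The mean is $(1-r)\theta/2\ge\theta/8$. Both $|g_t|$ and $h_t=\sqrt{v_t}$ lie in $[1/8,1]$. Since $|v_t-v_{t-1}|\le1/N$ and $|m_t-m_{t-1}|\le2/\tau$, we get
\begin{equation}\label{eq:slow}
|1/h_t-1/h_{t-1}|\le C/N,\qquad|u_t-u_{t-s}|\le C\min\{|s|/\tau,1\}.
\end{equation}
As $H$ is even, $a_t(-1)^t=\chi_t-\chi_{t-1}$ for a periodic sequence with $|\chi_t|\le1/2$. Let a bar denote the moving average with parameter $\b_1$. Then $m_t=\bar b_t+\bar\chi_t-\bar\chi_{t-1}$, where $|\bar b_t|\le\theta$, $|\bar\chi_t|\le1/2$ and $|\bar\chi_t-\bar\chi_{t-1}|\le1/\tau$. For any interval $I$, a termwise bound and summation by parts give
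\begin{equation}\label{eq:parts}
\Big|\sum_{t\in I}\Big(u_t-\frac{\bar b_t}{h_t}\Big)\Big|\le C\min\Big\{\frac{|I|}\tau,\ 1+\frac{|I|}N\Big\}.
\end{equation}
The sequences $a_t,b_t$ jump twice per period, and $|g_t^2-a_t^2|\le2\theta$. So over one period, $\sum|\bar b_t-b_t|\le C\theta\tau$ and $\sum|h_t-a_t|\le C(N+\theta H)$. Since $\sum b_t/a_t=\theta H(2-4r)$, we obtain
\[
\frac1{\theta H}\sum_{t=1}^{2H}u_t=2-4r+\cO\Big(\frac NH+\theta+\frac1{\theta N}\Big).
\]
For large $N_0$ and $C_0$, this changes sign on $[0,3/4]$, and the family contains a carrier. Summation by parts shows that its profile is
\[
\Pi(s)=\av\big[b_t(\xi_t-\xi_{t-s})\big]+\av\big[\chi_t(u_t-u_{t-s})\big].
\]
By \eqref{eq:parts} and $1/N\le\theta$, we have $|\xi_t-\xi_{t-s}|\le C\theta|s|+C\min\{|s|/\tau,1\}$. The claim follows from this, \eqref{eq:slow} and periodicity.
\end{proof}

\begin{lemma}[Sign patterns]\label{lem:signs}
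For every sufficiently large multiple $P$ of $2\lfloor\tau\rfloor$, there is a finite set of balanced signals of period $P$ whose mean profile is at least $c\min\{|s|_P/\tau,1\}$ for all $s$.
\end{lemma}
\begin{proof}
Let $n=2\lfloor\tau\rfloor$, and split the period into blocks of length $n$. We take all $\pm1$ signals that sum to zero on each block. They are balanced and satisfy $u_t=m_t$.

Choose one uniformly at random. Distinct entries of a block have correlation $-1/(n-1)$, and distinct blocks are independent with mean zero. Let $J$ be a random integer with $\Pr(J=j)=\frac{n-|j|}{n(n-1)}$ for $0<|j|<n$. Then
\[
\E\av[g_tg_{t-j}]=\sum_{k\in\Z}\big(1_{\{j=kP\}}-\Pr(J=j-kP)\big).
\]
Put $\phi(j)=1-\b_1^j$ for $j\ge1$, and $\phi(j)=0$ for $j\le0$. For every $s\in\Z$,
\[
\xi_t-\xi_{t-s}=-\sum_{j\in\Z}\big(\phi(j)-\phi(j-s)\big)g_{t-j}.
\]
With $\psi(i)=\E\phi(i+J)-\phi(i)$, the mean profile is therefore $\sum_k(\psi(kP)-\psi(kP-s))$. The function $\psi$ decays exponentially in both directions. So for $|s|\le P/2$, the mean profile is $\psi(0)-\psi(-s)+o(1)$, uniformly in $s$ as $P\to\infty$. It is exactly zero at $s=0$. It remains to prove that $\psi(0)-\psi(\pm s)\ge c\min\{s/\tau,1\}$ for $s\ge1$.

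Let $Y=|J|$. By symmetry of $J$ and monotonicity of $\phi$,
\begin{align*}
2\big(\psi(0)-\psi(-s)\big)&=\E[\phi(Y)-\phi(Y-s)],\\
2\big(\psi(0)-\psi(s)\big)&\ge\E[\phi(Y)+\phi(s)-\phi(s+Y)]=\phi(s)\,\E\phi(Y).
\end{align*}
Each value $Y=j$ with $1\le j\le n/2$ has probability at least $1/n$. So $\tau/4\le Y\le\tau$ with probability at least $1/4$. On this event $\phi(Y)-\phi(Y-s)\ge\min\{s,Y\}/(e\tau)$, because $\phi(j)-\phi(j-1)=\b_1^{j-1}/\tau\ge1/(e\tau)$ for $1\le j\le\tau$. This bounds the first line. For the second, use $\phi(j)\ge1-e^{-j/\tau}\ge\frac12\min\{j/\tau,1\}$ for $j\ge1$.
\end{proof}

The next signal is responsible for the exponent $1/6$. Its gain in (b) grows with $M$, and its loss in (a) does not.

\begin{lemma}[Bursts]\label{lem:burst}
There are absolute constants $M_\ast,c_1,C_1>0$ such that the following holds. Let $M\ge M_\ast$, $n\ge\tau$ and $H\ge2M^2N$ be integers, with $\ell=M^2n\le N$. Then there is a balanced signal of period $2H$ whose normalized profile $\widehat\Pi=H\Pi/\sqrt{N\ell}$ satisfies
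\begin{enumerate}
\item[(a)] $\widehat\Pi(s)\ge-C_1s$ for $0\le s\le2\ell$;
\item[(b)] $\widehat\Pi(s)\ge c_1M\ell$ for $2\ell\le s\le H-2\ell$;
\item[(c)] $\widehat\Pi(-k)\ge c_1\min\{k,\ell\}$ for $0\le k\le H+2\ell$.
\end{enumerate}
These three ranges cover all lags modulo $2H$.
\end{lemma}
\begin{proof}
Put $B=\sqrt{N\ell}$ and $\sigma_k=2^{k-M^2}/M^2$. We define $g_t$ on $[1,H]$ in three phases, and extend it by $g_{t+H}=-g_t$.
\begin{itemize}
\item The \emph{rise} $[1,\ell]$ consists of $M^2$ blocks of length $n$, with $g_t=-\sigma_k$ on the $k$-th block.
\item On the \emph{push} $(\ell,2\ell]$ we set $g_t=1$.
\item On the \emph{rest} $(2\ell,H]$ we set $g_t=0$.
\end{itemize}
A shift by $H$ preserves $v_t$ and changes the signs of $m_t$, $u_t$ and $\xi_t$.

$\bullet$ \emph{The steps in each phase.}

We have $H-2\ell\ge(2M^2-2)N$ and $\b_1\le\b_2\le e^{-1/N}$. Since $m_{2\ell}\ge1-2\b_1^\ell>0$, the value $m_0=-\b_1^{H-2\ell}m_{2\ell}$ lies in $[-e^{2-2M^2},0]$. Also $v_0=\b_2^{H-2\ell}v_{2\ell}\le e^{2-2M^2}(v_0+2\ell/N)$. As $e^2>4$, for large $M_\ast$ these give
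\[
-\sigma_0\le m_0\le0,\qquad v_0\le\sigma_0^2n/N .
\]
At step $i$ of the $k$-th block of the rise, we then have
\[
\frac i{2n}\,\sigma_k\le-m_t\le\sigma_k,\qquad\frac i{2N}\,\sigma_k^2\le v_t\le\frac nN\sum_{j=0}^k\sigma_j^2\le\frac{2n}N\,\sigma_k^2 .
\]
So $u_t<0$, and the sum of $|u_t|$ over a block is of order $\sqrt{Nn}=B/M$. Thus
\begin{equation}\label{eq:rise}
cMB\le-\sum_{t=1}^\ell u_t\le CMB .
\end{equation}
At step $i$ of the push,
\[
-M^{-2}\le1-(1+M^{-2})\b_1^i\le m_t\le1,\qquad\frac i{2N}\le v_t\le\frac{3\ell}N .
\]
So on the push, the positive parts of $u_t$ sum to at most $3B$, and the negative parts to at most $3B/M^2$. For $i\ge n$, and in particular for $i\ge\ell/2$, we have $m_t\ge1/2$ and $u_t\ge B/(4\ell)$. On the rest, $u_t=\rho^{t-2\ell}u_{2\ell}\ge0$. By \eqref{eq:elem}, these terms sum to at most $2\tau\sqrt{2N/\ell}\le3B$.

$\bullet$ \emph{The profile.}

We have $H\Pi(s)=\sum_{t=1}^{2\ell}g_t(\xi_t-\xi_{t-s})$. For $|s|\le2H$, the contribution of the rise has absolute value at most
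\begin{equation}\label{eq:riseerr}
M^{-2}\min\{|s|,\ell\}\sum_{t=1}^{2H}|u_t|\le\frac CM\,B\min\{|s|,\ell\}.
\end{equation}
The contribution of the push is $S(s)=\sum_{t=\ell+1}^{2\ell}(\xi_t-\xi_{t-s})$.

Let $0\le s\le H-2\ell$, and let $t$ be in the push. Then $\xi_t-\xi_{t-s}=-\sum_{j=t-s}^{t-1}u_j$. The indices $j\le\ell$ in this sum lie in the rise or in the preceding rest, where $u_j\le0$. Each index of the push occurs for at most $s$ values of $t$. Hence $S(s)\ge-3Bs$. If $s\ge2\ell$, every such sum contains the whole rise, and \eqref{eq:rise} gives $S(s)\ge\ell(cM-3)B$.

Now let $0\le k\le H+2\ell$. Then $\xi_t-\xi_{t+k}=\sum_{j=t}^{t+k-1}u_j$, and all these indices are at most $2H$. The terms with $j>2\ell$ have a nonnegative total. Indeed, $u_j\ge0$ on $(2\ell,H+\ell]$, these terms sum to at least $cMB$, and the later terms subtract at most $6B$. Therefore
\[
S(-k)\ge\sum_{i=1}^\ell u_{\ell+i}\min\{i,k\}\ge\Big(\frac1{16}-\frac3{M^2}\Big)B\min\{k,\ell\}.
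\]
For large $M_\ast$, these three bounds on $S$ and \eqref{eq:riseerr} give (a), (b) and (c).
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
By Lemma~\ref{lem:real}, it suffices to find a trap of value at least $c\theta$.

$\bullet$ \emph{The case $\rho>1$.}

Take the carrier of Lemma~\ref{lem:square} with a large period $Q=2H$. Add, with weight one, the balanced signal of period $Q$ with $g_0=1$, $g_H=-1$ and all other entries zero. It has $m_0\ge1/(2\tau)$ and $v_0\le1$. So $u_t=\rho^tu_0\ge\rho^t/(2\tau)$ for $0\le t<H$. Since $u_{t+H}=-u_t$, its profile satisfies
\[
\Pi(-k)=\frac1H\sum_{j=0}^{k-1}u_j\ge\frac{u_{\min\{k,H\}-1}}H\ge\frac{\rho^{\min\{k,H\}-1}}{\tau Q}>0,\qquad1\le k<Q .
\]
For $k\le Q/20$, the profile of the carrier at $-k$ is nonnegative. For $k>Q/20$, the bound above exceeds $QU$ when $Q$ is large. So we have a trap of value at least $1/12$.

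$\bullet$ \emph{The case $\rho\le1$ and $N<N_0$.}

Here $\tau\le2N_0$. Lemma~\ref{lem:square} gives a carrier with mean at least $1/6$ whose profile is bounded by an absolute constant. Choose $P$ in Lemma~\ref{lem:signs} to be also a multiple of its period. The mean profile of the sign patterns is at least $c/(2N_0)$ outside $P\Z$. Giving them a large absolute total weight, we obtain a trap of value at least $c$.

$\bullet$ \emph{The case $\rho\le1$ and $N\ge N_0$.}

Fix an absolute integer $M\ge M_\ast$ with $2M^2\ge C_0$ and $c_1M\ge32(3C_1+1)$. From here on, $c$ and $C$ may depend on $M$. Let $L=\theta^{-2}=\max\{\tau,N^{1/3}\}$, and for $j\ge0$ put
\[
M_j=2^jM,\qquad n_j=4^j\lceil L\rceil,\qquad\ell_j=M_j^2n_j=16^j\ell_0,\qquad H_j=2M_j^2\lceil N\rceil=4^jH_0 .
\]

Suppose first that $\ell_0\le N$, and let $J$ be the last index with $\ell_J\le N$. For $0\le j\le J$, let $\widehat\Pi_j$ be the normalized profile from Lemma~\ref{lem:burst} with parameters $(M_j,n_j,H_j)$. Put $\nu_j=2^{-j}$ for $j<J$ and $\nu_J=1$, so that $\sum_j\nu_j\le3$. Let $\Sigma=\sum_j\nu_j\widehat\Pi_j$ and $Q=2H_J$. We claim that
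\begin{equation}\label{eq:cascade}
\Sigma(s)\ge c\min\{|s|_Q,N\}-C\min\{|s|_Q,\ell_0\}\qquad\text{for all }s .
\end{equation}
Fix $s$, and call $j$ \emph{bad} if $s\bmod2H_j$ lies in $(0,2\ell_j)$. If $j$ is not bad, then (b) and (c) give
\begin{equation}\label{eq:good}
\widehat\Pi_j(s)\ge c_1\min\{|s|_{2H_j},\ell_j\}\ge0 .
\end{equation}
If no index is bad, then \eqref{eq:cascade} follows from \eqref{eq:good} and $\ell_J>N/16$.

Otherwise, let $i$ be the largest bad index and $r=s\bmod2H_i$. Then $0<r<2\ell_i\le2N$ and $r\le|s|_Q$. The periods divide each other and exceed $4N$, so $s\bmod2H_j=r$ for every $j\le i$. By (a), the bad indices contribute at least $-3C_1r$ to $\Sigma(s)$.

If $r\ge2\ell_0$, there is $j<i$ with $2\ell_j\le r<32\ell_j$. Since $r<2N\le H_j-2\ell_j$, part (b) shows that this index contributes at least
\[
\nu_jc_1M_j\ell_j=c_1M\ell_j\ge(3C_1+1)r .
\]
So whether or not $r\ge2\ell_0$, the indices $j\le i$ together contribute at least $r-C\min\{r,\ell_0\}$. If $i=J$, then $r=|s|_Q$ and \eqref{eq:cascade} follows. If $i<J$, it follows by adding \eqref{eq:good} for the indices $j>i$, which include $J$.

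The function $\theta^2\Sigma$ is a weighted sum of profiles of balanced signals. Since $H_j/\sqrt{N\ell_j}$ does not depend on $j$, the total weight is
\begin{equation}\label{eq:weight}
\theta^2\sum_j\nu_j\frac{H_j}{\sqrt{N\ell_j}}\le\frac{3H_0}{L\sqrt{N\ell_0}}\le12M\sqrt{\frac N{L^3}}\le12M .
\end{equation}
This is the step that needs $L\ge N^{1/3}$. If instead $\ell_0>N$, we use no bursts and put $\Sigma=0$ and $Q=2H_0$. Then \eqref{eq:cascade} holds trivially.

Let $\Pi_0$ be the profile of the carrier from Lemma~\ref{lem:fine} with $H=H_0$. We have $|s|_{2H_0}\le C\min\{|s|_Q,N\}$. By \eqref{eq:cascade}, for a large absolute constant $A$,
\[
\Pi_0(s)+A\theta^2\Sigma(s)\ge-C\theta^2\min\{|s|_Q,\ell_0\}-C\min\{|s|_Q/\tau,1\}\ge-C\min\{|s|_Q/\tau,1\}.
\]
The last step uses $\theta^2\le1/\tau$ and $\theta^2\ell_0\le2M^2$. Finally, choose $P$ in Lemma~\ref{lem:signs} to be also a multiple of $Q$, so that $|s|_Q\le|s|_P$. Adding the sign patterns with a large absolute total weight gives \eqref{eq:trap}. By \eqref{eq:weight}, the sum of all weights is at most an absolute constant. The carrier has mean at least $\theta/8$, so the trap has value at least $c\theta$.
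\end{proof}

\subsection{Proofs for the extensions}

\begin{proof}[Proof of Theorem~\ref{th:poly}]
We may assume $\rho\le1$. Take the carrier of Lemma~\ref{lem:square} with a large period $Q=2H$, and put $\zeta=H^{-3}$. Consider two coordinates $(x,x')$ tied by the constraint $x'=\zeta x$, with gradients $(g_t,g_t')$. The weighted projection onto this line gives
\[
x_{t+1}=x_t-\a_tu_t,\qquad u_t=\frac{m_t+\zeta m_t'}{h_t+\zeta^2h_t'} .
\]
On the line, the pair acts as one coordinate with step $u_t$ and gradient $\hat g_t=g_t+\zeta g_t'$.

Let $g_0=1$, let $g_t=0$ for $0<t<H$, and let $g_t'=\zeta$ for $0\le t<H$. Extend both so that they change sign under a shift by $H$. Then $\av\hat g_t=\av u_t=0$ for every $\eps'$. For $\eps'=0$ and $0\le t<H$, the steady state is
\[
m_t=\frac{(1-\b_1)\b_1^t}{1+\b_1^H},\qquad\frac{\b_2^{t/2}}{\sqrt N}\le h_t\le\b_2^{t/2},\qquad
m_t'=\zeta\Big(1-\frac{2\b_1^{t+1}}{1+\b_1^H}\Big),\qquad h_t'=\zeta .
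\]
For large $H$, the numerator of $u_t$ is at least $\zeta^2$, and $h_t\le\zeta^3$ when $t\ge H/20$. It follows that
\[
0<u_t\le\sqrt N+\frac1\zeta\le\frac2\zeta\quad(0\le t<H),\qquad u_0\ge\frac1{8\tau},\qquad u_t\ge\frac1{2\zeta}\quad(H/20\le t<H).
\]
For $1\le k<Q$, the profile of the pair, defined with $\hat g_t$, satisfies
\[
\Pi(-k)\ge\frac1H\sum_{j=0}^{k-1}u_j-\zeta^2\cdot Q\cdot\frac2\zeta=\frac1H\sum_{j=0}^{k-1}u_j-\frac4{H^2}.
\]
For $k\le Q/20$, this is at least $1/(8\tau H)-4/H^2>0$. For $k>Q/20$, the sum is at least $u_{\min\{k,H\}-1}$, so the profile is at least $H^2/2-4/H^2>QU$. Hence the carrier and the pair, with weight one, satisfy \eqref{eq:trap}, and the value is at least $1/12$.

We now repeat the proof of Lemma~\ref{lem:real}, treating each shifted copy of the pair as one main coordinate. That proof uses three properties of the step. It is a smooth function of the moments and $\eps'$ near the steady state. It is invariant when the gradients and $\eps'$ are scaled together. It is bounded during the first $T_0$ iterations, independently of $T_1$ and $\eps'$. All three hold here, the last by $|u_t|\le|m_t|/h_t+|m_t'|/(\zeta h_t')$ and \eqref{eq:urec}.

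In the functions $A_s$ we write $gx+g'x'$ in place of $\hat gx$. We let $\cX$ be the cube intersected with the constraints $x'=\zeta x$. The weighted projection onto $\cX$ acts separately on each pair and on each remaining coordinate, and the faces of the cube are never active for the pairs. The trajectory and the gap are as before, and the dimension is at most $3n$ in place of $2n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adv}]
Take the signal from the proof of Lemma~\ref{lem:square} with $r=0.45Q$. It has $\av g_t>1/6$ and $\av u_t<0$. Choose $G\ge\eps$ so large that $\av u_t<0$ also for $\eps'=\eps/G$, and use the losses $x\mapsto Gg_tx$.

The moments converge to their steady state. So in every late period, either the iterate touches $1$, or it increases by at least a fixed multiple of $\a_t$. Each single step is at most a fixed multiple of $\a_t$. Since $\a_t\to0$ and $\sum_t\a_t=\infty$, we get $x_t\to1$. For large $T$, the best fixed point is $-1$. Hence the average regret tends to $2G\av g_t\ge GD/6$.
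\end{proof}

\end{document}
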